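# The Cost of Filtering Characters: Lower Bounds for Tree Estimation under the M$k$ Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Morphological data sets usually record only variable, or only parsimony-informative, characters. Allman, Holder and Rhodes proved that the tree remains identifiable from such data when there are at least eight taxa, and left aside the question of how many characters are needed. For unfiltered data on trees of bounded diameter, the worst-case number grows as $f^{-2}$, where $f$ is the shortest edge length.

We show that filtering changes this exponent. Consider the symmetric two-state model on binary trees of bounded diameter, with $n\ge37$ leaves and $f\log n$ small. To recover every such tree with error probability $\delta\le1/n$, order
$$\frac{\log(1/\delta)}{f^2\min(1,nf)}$$
parsimony-informative characters are necessary and sufficient. When multifurcating trees are allowed, we find the exact exponent of $1/f$ for the symmetric model with any number of states, for each sufficiently large fixed $n$. With two states it is 3 for variable characters and 4 for parsimony-informative ones. With more states it is 2 and 3, respectively.

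## 1. Introduction

A systematist assembling a morphological matrix has no reason to score a trait shared by all the taxa, and often omits a trait found in only one. Likelihood methods allow for this by conditioning. Lewis (2001) conditioned the symmetric $k$-state model M$k$ on a character being variable, giving M$k$v. Nylander et al. (2004) conditioned on its being parsimony-informative, giving $\text{M}k_{\text{pars-inf}}$.

Conditioning can erase all information about the tree. Steel et al. (1993) gave different four-taxon trees with the same distribution of parsimony-informative patterns. Allman, Holder and Rhodes (2010) showed that the three binary four-taxon trees produce exactly the same set of such distributions under M$k$. Their main theorem, however, is that with eight or more taxa the tree is identifiable, even under the general Markov model. They note the natural expectation that little information is lost on larger trees, and name efficiency as an issue their work does not address.

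For unfiltered data, the dependence on the shortest edge length $f$ is well understood. Steel and Székely (2002) proved that any method needs order $f^{-2}$ characters in the worst case. Fischer and Steel (2009) and Martyn and Steel (2012) extended this to other models and arrangements of branch lengths. On binary $n$-taxon trees of bounded diameter, order $f^{-2}\log n$ characters suffice (Erdős et al., 1999; Atteson, 1999). One might hope to strengthen the eight-taxon theorem to say that filtered data obey the same inverse-square law.

We show that this is false for every $n\ge5$. In our examples a short internal edge meets two long pendant edges, so that parallel changes on the long edges imitate a change on the short one. The frequencies that separate these explanations belong to patterns that the filter removes. They can be observed only in characters that pass the filter because of an unrelated change elsewhere. If the rest of the tree consists of short edges, as in a recent radiation, only a fraction of order $nf$ of the characters have such a change. The inverse square then becomes an inverse cube. For the model $\text{M}2_{\text{pars-inf}}$ on a tree with a large multifurcation, two unrelated changes may be needed, and it becomes an inverse fourth power.

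We count only characters that pass the filter. The loss is therefore in the information carried by each recorded character.

We also prove upper bounds showing that these examples give the worst exponents once there are enough taxa. For two-state parsimony-informative data on binary trees with $n\ge37$, the bounds match in $n$ as well as $f$, for error probabilities at most $1/n$. The worst-case cost of filtering is then a factor of order $\max(1,1/(nf))$. Thus a tree is large enough for little to be lost when its number of taxa is at least of order $1/f$.

The lower bounds use a two-point comparison, as in Steel and Székely (2002). The upper bounds borrow from Allman, Holder and Rhodes the device of conditioning on auxiliary taxa to remove the filter from a quartet. We combine it with the quadratic invariants of Cavender and Felsenstein (1987), and with linear invariants of the kind introduced by Lake (1987) and generalized by Casanellas and Steel (2017). The additional work lies in finding a linear number of auxiliary taxa that leave the signal intact, without knowing the tree.

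All our bounds concern the worst case over a class of trees. The estimators serve to show sharpness, and are not computationally efficient.

## 2. Filtered models and sample complexity

Trees are unrooted, have leaves labeled by $n$ taxa, and have no vertices of degree 2. They need not be binary. Under M$k$, the state $x_v$ at each vertex $v$ is uniform on $\{1,\dots,k\}$, and an edge of length $t>0$ has Markov matrix
$$M(t)=e^{-t}I+\frac{1-e^{-t}}{k}J,$$
where $J$ is the matrix of ones. The probability of a change on the edge is at most $t$. We write $P$ for probabilities in this unfiltered process.

A *filter* is a set $\mathcal K$ of leaf patterns, and the data are $N$ independent characters with distribution $P(\,\cdot\mid\mathcal K)$. For M$k$v, $\mathcal K$ consists of the non-constant patterns. For $\text{M}k_{\text{pars-inf}}$, it consists of the patterns in which at least two states each occur at least twice.

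For two states we also consider $\text{M}2^{(r)}$, which keeps a character if both states occur at least $r$ times. This is a minor-allele-count filter. The cases $r=0,1,2$ are M2, M2v and $\text{M}2_{\text{pars-inf}}$.

We assign each model an *index* $j$. The index of $\text{M}2^{(r)}$ is $r$, and the standard models have the following indices.

| | M$k$ | M$k$v | $\text{M}k_{\text{pars-inf}}$ |
|---|:-:|:-:|:-:|
| $k=2$ | 0 | 1 | 2 |
| $k\ge3$ | 0 | 0 | 1 |

Fix $g>0$. Let $\mathcal T=\mathcal T(n,f)$ be the class of $n$-taxon trees in which every edge has length at least $f$ and every path has length at most $g$. Let $\mathcal B$ be the subclass of binary trees.

**Definition.** For a given model and $0<\delta\le1/8$, let $N_{\mathcal T}$ be the least $N$ for which some estimator returns the correct topology with probability at least $1-\delta$ on every member of $\mathcal T$. Define $N_{\mathcal B}$ likewise.

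Throughout,
$$m=\min(1,nf).$$
The letters $c,c_0,C$ denote positive constants depending only on $k$, $g$ and $j$. The values of $c$ and $C$ may change between occurrences, and $\asymp$ means equality up to such constants.

## 3. Results

We begin with the lower bounds. The hypothesis on $f\log n$ below ensures that a binary tree with edges of length $f$ fits well within the diameter bound.

**Theorem 1.** *Suppose $n\ge5$ and $f\log n\le c_0$. For $\text{M}2_{\text{pars-inf}}$,*
$$N_{\mathcal B}\ge c\,\frac{\log(1/\delta)}{f^2m}.$$

The two trees in the proof differ only by an exchange of two labels. Hence any method that treats the taxa symmetrically needs this many characters on one explicit tree.

Allowing multifurcations, as Allman, Holder and Rhodes do, gives a bound for every model of Section 2.

**Theorem 2.** *Consider a model of index $j$. If $n\ge\max(5,2j+1)$ and $f\le c_0$, then*
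$$N_{\mathcal T}\ge c\,\frac{\log(1/\delta)}{f^2m^j}.$$

The same construction limits what can be established by a significance test, even when all the trees considered are binary.

**Corollary 3.** *Consider M2v, or $\text{M}k_{\text{pars-inf}}$ with any $k\ge2$. If $n\ge5$ and $f\log n\le c_0$, there are a tree $T\in\mathcal B$ and a different binary topology $T'$ with the following property. Any test that rejects $T'$ with probability at most $\delta$ under all positive edge lengths on $T'$, and with probability at least $1-\delta$ under $T$, uses at least $c\log(1/\delta)/(f^2m)$ characters.*

These statements are proved in Appendix A. In every example $P(\mathcal K)\ge c$, so the filter keeps a constant fraction of the characters. Since M$k$ is a submodel of the general Markov model, the examples also limit inference under the filtered versions of that model.

We next show that the exponents cannot be increased.

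**Theorem 4.** *Consider a model of index $j$. If $n\ge\max(4,24j-11)$, then*
$$N_{\mathcal T}\le C\,\frac{n+\log(1/\delta)}{f^2m^j}.$$

The proof is in Appendix B. For two states and binary trees, Appendix C replaces the additive $n$ by $\log n$.

**Theorem 5.**

*(a) For $\text{M}2_{\text{pars-inf}}$ and $n\ge37$, we have $N_{\mathcal B}\le C\log(n/\delta)/(f^2m)$.*

*(b) For M2 or M2v and $n\ge4$, we have $N_{\mathcal B}\le C\log(n/\delta)/f^2$.*

Combining the bounds gives the following.

**Corollary 6.**

*(a) For $\text{M}2_{\text{pars-inf}}$, if $n\ge37$, $f\log n\le c_0$ and $\delta\le1/n$, then*
$$N_{\mathcal B}\asymp\frac{\log(1/\delta)}{f^2\min(1,nf)}.$$

*(b) For a model of index $j$, fix $\delta$ and $n\ge\max(5,24j-11)$. Then $N_{\mathcal T}$ has exact order $f^{-(j+2)}$ as $f\to0$.*

By Theorem 5(b), on binary trees the whole two-state loss is avoided by recording the characters in which a single taxon differs from the rest. By Corollary 6(b), on arbitrary trees recording all variable characters rather than only the informative ones lowers the exponent by exactly one, for every $k$.

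Three gaps remain. We have not determined the exponents for numbers of taxa below the stated thresholds. Theorems 2 and 4 match uniformly in $n$ only when $\log(1/\delta)$ is at least of order $n$. Finally, for $\text{M}k_{\text{pars-inf}}$ with $k\ge3$, we do not know whether the exponent remains 3 when the estimator may assume that the tree lies in $\mathcal B$.

## Appendix A. Lower bounds

The following lemma shows that a small perturbation confined to a rare event is hard to detect.

**Lemma 7.** *Let $P,P'$ be positive distributions on a finite set, and let $G\subseteq\mathcal K$ be nonempty events. Suppose that for some $\lambda>0$ and $0<\epsilon\le1/2$,*
$$P'=\lambda P\ \text{ on }\mathcal K\setminus G,\qquad \left|\frac{P'}{\lambda P}-1\right|\le\epsilon\ \text{ on }G.$$
*If a test distinguishes $Q=P(\,\cdot\mid\mathcal K)$ from $Q'=P'(\,\cdot\mid\mathcal K)$ using $N$ samples, with both error probabilities at most $\delta\le1/8$, then*
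$$N\ge\frac{\log(1/\delta)}{12\,\epsilon^2\,Q(G)}.$$

*Proof.* Put $L=P'/(\lambda P)$. Then $Q'/Q=L/\mathbb E_QL$ and $\mathbb E_QL\ge1/2$, so
$$\mathrm{KL}(Q'\|Q)\le\chi^2(Q'\|Q)=\frac{\operatorname{Var}_QL}{(\mathbb E_QL)^2}\le4\,\mathbb E_Q(L-1)^2\le4\epsilon^2Q(G).$$
By the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2), the two error probabilities sum to at least $\frac12\exp(-N\,\mathrm{KL}(Q'\|Q))$. Hence $4N\epsilon^2Q(G)\ge\log(1/(4\delta))\ge\frac13\log(1/\delta)$. ∎

Each example consists of a *head* and a *body*, which share one vertex $w$. All edges of the body have length $f$, and the two trees being compared have the same body.

The basic head has an edge $wu$ of length $f$, and edges $ua_1,ua_2$ of length $g/4$. Let $o(t)$ be the ratio of an off-diagonal entry of $M(t)$ to a diagonal entry. This is a continuous increasing bijection from $(0,\infty)$ to $(0,1)$. Set $\alpha=o(g/4)$ and $\phi=o(f)\le f$. Given $x_w=s$, the law of $(x_{a_1},x_{a_2})$ is proportional to
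$$\sum_{z=1}^k\phi^{[z\ne s]}\,\alpha^{[x_{a_1}\ne z]+[x_{a_2}\ne z]},\tag{1}$$
where brackets denote indicators. The normalizing constant does not depend on $s$.

For $k=2$, expression (1) depends only on the number $i$ of the vertices $a_1,a_2$ whose state differs from $s$. Its values are
$$h_0=1+\phi\alpha^2,\qquad h_1=\alpha(1+\phi),\qquad h_2=\alpha^2+\phi.$$
Put $\beta=h_2/h_1$ and $\kappa=h_1^2/h_2$. Direct calculation gives
$$h_0=\kappa(1+\epsilon),\qquad h_1=\kappa\beta,\qquad h_2=\kappa\beta^2,\qquad \epsilon=\frac{\phi(1-\alpha^2)^2}{\alpha^2(1+\phi)^2}\le Cf.\tag{2}$$
Since $\alpha<\beta\le\alpha+Cf$, for small $c_0$ we have $\beta=o(\ell)$ with $g/4<\ell\le g/3$, and also $\epsilon\le1/2$. Thus the basic head behaves like two independent edges of length $\ell$, except when $a_1$ and $a_2$ both agree with $w$.

In applying Lemma 7, we reveal to the test the states at all vertices other than $u$. This can only help it. The likelihood ratio of the two trees is then the ratio of the laws of their heads given $x_w$.

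*Proof of Theorem 1.* Add to the basic head a leaf $a_3$, joined to $w$ by an edge of length $\ell$. For the body take a balanced rooted binary tree on the other $n-3$ taxa, with its root joined to $w$ by an edge. Call the result $T$, and obtain $T'$ by exchanging the labels $a_2$ and $a_3$. For small $c_0$ both trees lie in $\mathcal B$, and their topologies differ.

Let $i$ be the number of $a_1,a_2,a_3$ whose state differs from $x_w$. By (2), the head of $T$ has weight $\kappa\beta^i$, multiplied by $1+\epsilon$ if $x_{a_1}=x_{a_2}=x_w$. For $T'$ the extra factor occurs if $x_{a_1}=x_{a_3}=x_w$. The normalizing constants are equal. The likelihood ratio is therefore always within $\epsilon$ of 1, and equals 1 unless $i=1$.

If $i=1$ and the pattern is parsimony-informative, some taxon in the body differs from $w$. So we may take $G$ to be the event that the pattern is informative and some edge of the body has a change. The body has fewer than $2n$ edges, whence $P(G)\le2nf$.

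The pattern is informative whenever $a_1,a_2$ differ from $w$ and two specified body taxa agree with $w$. Hence $P(\mathcal K)\ge c$, and $Q(G)\le Cm$. Lemma 7 completes the proof. ∎

*Proof of Theorem 2.* Take as body a set of leaves each joined directly to $w$. Let $T_1$ have the basic head. Let $T_0$ instead have $a_1,a_2$ joined directly to $w$, by edges of length $\ell$ if $k=2$, and of length $g/4$ if $k\ge3$.

For $\text{M}2^{(r)}$ with $r\ge3$, modify both trees by making $a_2$ an internal vertex carrying $r$ leaves on edges of length $f$. This does not affect the likelihood ratio, and leaves $n-r-1\ge r$ taxa for the body.

For small $c_0$, the trees $T_0,T_1$ lie in $\mathcal T$, and their topologies differ. With probability at least $c$ we have $x_{a_1}=x_{a_2}\ne x_w$, with no change below $a_2$ or on $\max(2,j)$ specified edges of the body. Hence $P(\mathcal K)\ge c$.

Suppose $k=2$, so that $j=r$. By (2), the likelihood ratio is constant except when $x_{a_1}=x_{a_2}=x_w$, where it is multiplied by $1+\epsilon$. Let $G$ be the part of this event lying in $\mathcal K$. On $G$, at least $r$ taxa differ from $w$, each through a change on its own pendant edge of length $f$. Thus $P(G)\le\binom nr f^r$, and $Q(G)\le Cm^r$.

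Suppose $k\ge3$. The head of $T_0$ has weight given by the term $z=s$ of (1). The ratio of (1) to this term lies between $1$ and $1+k\phi/\alpha^2$. If $j=0$, take $G=\mathcal K$.

For $\text{M}k_{\text{pars-inf}}$, note that if the whole body has state $x_w$, the pattern is informative only when $x_{a_1}=x_{a_2}\ne x_w$. By symmetry of the states, the likelihood ratio takes a single value $\lambda$ on all such outcomes. We may therefore take $G$ to be the part of $\mathcal K$ on which the body has a change, so that $Q(G)\le Cm$.

In each case Lemma 7 applies with a perturbation of size at most $Cf$. ∎

*Proof of Corollary 3.* Repeat the last construction with a balanced binary body on $n-2$ taxa, rooted at $w$. Then $T=T_1$ belongs to $\mathcal B$. For the models in question, $G$ still requires a change in the body, and $P(\mathcal K)\ge c$. Hence $Q(G)\le Cm$.

In $T_0$ the vertex $w$ has degree 4. Let $T'$ be a binary resolution of $T_0$ other than $T$. As its new edge shrinks to zero, its filtered distribution tends to that of $T_0$. So the test rejects with probability at most $\delta$ under $T_0$, and Lemma 7 applies. ∎

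## Appendix B. Upper bounds: arbitrary trees

Let $T$ be the true tree, and let $T[X]$ be the subtree spanned by a set $X$ of taxa.

**Definition.** A *conflict* for a bipartition $A|B$ of the taxa is a quadruple $R=(a,a',b,b')$, with $a,a'\in A$ and $b,b'\in B$, such that the paths $T[a,a']$ and $T[b,b']$ share an edge.

A conflict exists exactly when $T[A]$ and $T[B]$ share an edge, that is, when $A|B$ is incompatible with some split of $T$. Pairwise compatible splits are displayed by a common tree (Semple and Steel, 2003). Consequently, a binary tree refines $T$ if and only if none of its splits has a conflict.

We first show that every wrong tree has a conflict that avoids a large set of auxiliary taxa.

**Lemma 8.** *Suppose $n\ge13$ and the binary tree $\widehat T$ does not refine $T$. Then there are a split $A|B$ of $\widehat T$, a conflict $R$ for it, and a set $S\subseteq A$ disjoint from $R$, such that $|S|\ge n/12$ and $T[S]$ shares no edge with $T[R]$. Moreover, $S$ is the intersection of one side of a split of $\widehat T$ with at most two sides of splits of $T$.*

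*Proof.* Suppose $e$ is an edge common to $T[A]$ and $T[B]$, and $X\subseteq A$ consists of at least two taxa on one side of $e$. Direct that side away from $e$, and let $v$ be the most recent common ancestor of $X$. An *$X$-branch* is an edge out of $v$, together with everything below it, that contains a member of $X$. There are at least two $X$-branches.

Call $X$ *blocked* if all the members of $B$ on this side of $e$ lie in a single $X$-branch. In that case the top edge of that branch belongs to both $T[X]$ and $T[B]$.

Suppose $X$ is not blocked. Then there are an $X$-branch $H$ containing at most half of $X$, and a taxon $b\in B$ on this side of $e$ that lies in no other $X$-branch. Indeed, if some such $b$ lies in no $X$-branch at all, let $H$ be the branch with fewest members of $X$. Otherwise $B$ meets two $X$-branches, and we take the one with fewer members of $X$.

Choose $a\in X\cap H$, and choose $a'\in A$ and $b'\in B$ on the other side of $e$. Then $R=(a,a',b,b')$ is a conflict, and $T[R]$ enters no $X$-branch except $H$. So $S=X\setminus H$ has at least $|X|/2$ members, and $T[S]$ shares no edge with $T[R]$.

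It remains to find an unblocked $X$ with $|X|\ge n/6$. Being binary, $\widehat T$ has a split $A_0|B_0$ with both sides of size at least $n/3$.

*Case 1: $A_0|B_0$ has no conflict.* Some other split $A|B$ of $\widehat T$ has one. The two splits are compatible, so we may name their sides with $A_0\subseteq A$ and $B\subseteq B_0$. Let $e$ be common to $T[A]$ and $T[B]$. Since $T[A_0]$ shares no edge with $T[B]$, the set $X=A_0$ lies on one side of $e$ and is not blocked.

*Case 2: $A_0|B_0$ has a conflict.* Take $A|B=A_0|B_0$. Among the edges common to $T[A]$ and $T[B]$, choose $e$ so that one side of it contains no other common edge. If this side contains at least half of $A$, those taxa form an unblocked set. The same holds with $A$ and $B$ exchanged.

Otherwise the opposite side contains more than half of each. Call these subsets $X\subseteq A$ and $X'\subseteq B$. If $X$ is blocked, the most recent common ancestor of $X'$ is strictly below that of $X$, and symmetrically. So one of the two is not blocked.

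In both cases $S$ has the stated form. ∎

Conflicts will be detected by a sign test. Fix $\Lambda\ge1$. Given observations $Z_1,\dots,Z_L\in\{-1,0,1\}$, say that the test *fires* if
$$\Big|\sum Z_i\Big|>\Big(2\Lambda\sum|Z_i|\Big)^{1/2}.$$

**Lemma 9.** *Let the $Z_i$ be independent and identically distributed, with mean $\mu$, and nonzero with probability $\nu$. If $\mu=0$, the test fires with probability at most $2e^{-\Lambda}$. If $L\mu^2/\nu\ge20\Lambda$, it fails to fire with probability at most $2e^{-\Lambda}$.*

*Proof.* If $\mu=0$, the nonzero observations are fair signs. Apply Hoeffding's inequality conditionally on their number.

For the second claim we may assume $0<\mu\le\nu$. Bernstein's inequality bounds the probability of $\sum Z_i\le L\mu/2$ by $\exp(-3L\mu^2/(32\nu))$. Chernoff's inequality bounds the probability of $\sum|Z_i|\ge2L\nu$ by $\exp(-L\nu/3)$. Both bounds are at most $e^{-\Lambda}$. Outside these events the test fires, since $L\mu/2\ge2\sqrt{\Lambda L\nu}$. ∎

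Our tests are specified by four distinct taxa $R=(a,a',b,b')$ and an event $E$.

*Two states.* Let $\Delta_{aa'}$ be the indicator of $x_a\ne x_{a'}$, and require $E\subseteq\mathcal K$. Arrange the observed characters lying in $E$ into disjoint consecutive pairs $(x,y)$. For each pair put
$$Z=\big(\Delta_{aa'}(x)-\Delta_{aa'}(y)\big)\big(\Delta_{bb'}(x)-\Delta_{bb'}(y)\big).$$
The selected characters have law $P(\,\cdot\mid E)$, so $\mu=2\operatorname{Cov}(\Delta_{aa'},\Delta_{bb'}\mid E)$. Define the *strength* of the test as $\sigma=P(E)\mu^2/\nu$.

*Three or more states.* Let $V$ be the antisymmetric $k\times k$ matrix with $V(1,2)=V(2,3)=V(3,1)=1$, and with zeros outside its leading $3\times3$ block. For every observed character put
$$Z=V(x_a,x_{a'})\,V(x_b,x_{b'})\,\mathbf 1_E(x),$$
and require that $Z$ vanish outside $\mathcal K$. Define the strength as $\sigma=\mu^2/\nu$, computed under $P$. Conditioning on $\mathcal K$ divides both $\mu$ and $\nu$ by $P(\mathcal K)$, and so can only increase this ratio.

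For both kinds of test,
$$N\sigma\ge160\Lambda\quad\Longrightarrow\quad\text{the test fires with probability at least }1-3e^{-\Lambda}.\tag{3}$$
For $k\ge3$ this follows directly from Lemma 9. For $k=2$ we have $NP(E)\ge160\Lambda$. By Chernoff's inequality there are at least $NP(E)/8$ pairs, except with probability $e^{-\Lambda}$, and Lemma 9 applies conditionally on their number.

Now let $S$ be a set of at least $2j$ taxa disjoint from $R$. Define $E_S$ as follows.

- If $j=0$, take $S=\emptyset$, and let $E_S$ be the whole space.
- For $\text{M}2^{(r)}$, let $E_S$ be the event that both states occur at least $r$ times in $S$.
- For $\text{M}k_{\text{pars-inf}}$ with $k\ge3$, let $E_S$ be the event that at least two of the states $1,2,3$ occur in $S$.

The requirements on $E$ are clear except in the last case. There, $Z\ne0$ gives three disjoint pairs of taxa, each showing two different states from $\{1,2,3\}$. No state occurs more than three times among these six taxa. Hence two states occur at least twice, as required.

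Say that the test $(R,E_S)$ *applies* to $A|B$ if, for one naming of the sides, $S\cup\{a,a'\}\subseteq A$ and $b,b'\in B$.

**Lemma 10.** *Let $T\in\mathcal T$.*

*(a) A test that applies to a bipartition with no conflict has $\mu=0$.*

*(b) If $T[a,a']$ and $T[b,b']$ share an edge, and $T[S]$ shares no edge with $T[R]$, then $(R,E_S)$ has strength at least $cf^2P(E_S)$.*

*(c) If $|S|\ge\max(2j,n/12)$, then $P(E_S)\ge cm^j$.*

*Proof.* We first prove (a) and (b) for $k=2$. Changes on different edges are then independent. An event concerning a set $X$ of taxa that is invariant under exchanging the two states depends only on the changes in $T[X]$. In (a), therefore, $\Delta_{bb'}$ is independent of the pair $(\Delta_{aa'},\mathbf 1_{E_S})$, and $\mu=0$.

Let the paths $T[a,a']$ and $T[b,b']$ have lengths $d$ and $d'$, and let their intersection have length $\tau$. The sign recording a change on an edge of length $t$ has mean $e^{-t}$. Multiplying these signs along the paths gives
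$$\operatorname{Cov}(\Delta_{aa'},\Delta_{bb'})=\tfrac14e^{-d-d'}(e^{2\tau}-1).\tag{4}$$
This is at least $cf$ when the paths share an edge. In (b), $E_S$ is independent of $(\Delta_{aa'},\Delta_{bb'})$, so $\mu\ge cf$. Since $\nu\le1$, the claim follows.

Next let $k\ge3$. The rows and columns of $V$ sum to zero, so
$$M(t)\,V\,M(t')=e^{-t-t'}V.\tag{5}$$
In (a), there is a vertex $w$ on $T[b,b']$ such that $x_b$, $x_{b'}$ and the pattern on $A$ are independent given $x_w$. By (5), the conditional mean of $V(x_b,x_{b'})$ is a multiple of $V(x_w,x_w)=0$.

In (b), let the two paths overlap from $u$ to $v$. Exchanging $b$ and $b'$ changes only the sign of $Z$, so assume that $a,b$ are on the side of $u$. The pattern on $S$ depends on the states in $T[R]$ only through the state at one vertex $w$ of $T[R]$. Put $\rho(s)=P(E_S\mid x_w=s)$.

By symmetry, $\rho(1)=\rho(2)=\rho(3)$. For $s>3$, the probability that states 1 and 2 both occur in $S$ is the same given $x_w=s$ as given $x_w=3$, and similarly for the other two pairs. Hence $\rho(s)\le3\rho(1)$, and
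$$\nu\le P(E_S)\le3\rho(1).$$
This also holds when $j=0$, where $\rho\equiv1$.

Let $\theta\ge e^{-2g}$ be the product of $e^{-t}$ over the edges of $T[R]$ outside the path from $u$ to $v$. If $w$ is on that path, (5) gives
$$\mu=\theta\,\mathbb E\big[V(x_u,x_v)^2\rho(x_w)\big].$$
Otherwise $w$ is on one of the four pendant paths of $T[R]$. Averaging over the leaf at the end of that path leaves a factor of $V$ with $x_w$ as an argument. This factor vanishes unless $x_w\le3$, so $\rho(x_w)$ may be replaced by $\rho(1)$, giving
$$\mu=\theta\,\rho(1)\,\mathbb E\big[V(x_u,x_v)^2\big].$$
With probability at least $cf$, the vertex $u$ has state 1 and all other vertices on the path to $v$ have state 2. In either case, then, $\mu\ge cf\rho(1)$. Thus $\mu^2/\nu\ge cf^2P(E_S)$.

For (c), we may assume $j\ge1$. Condition on the states at all internal vertices. The leaves become independent, and each takes each state with probability at least $\eta=(1-e^{-f})/k\ge cf$. A set of $q\ge2$ leaves is then non-constant with probability at least
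$$1-(1-\eta)^{q-1}\ge c\min(1,qf).$$
For $k=2$, divide $S$ into $r$ groups of size at least $\lfloor|S|/r\rfloor\ge2$. All groups are non-constant with probability at least $cm^r$, and this implies $E_S$. For $k\ge3$, symmetry gives $P(E_S)\ge P(S\text{ is non-constant})/\binom k2\ge cm$. ∎

*Proof of Theorem 4.* There are at most $n^42^n$ tests $(R,E_S)$. Run them all, with $\Lambda=\log(3n^42^n/\delta)$. Reject a bipartition if some test applying to it fires. Call a binary tree a *survivor* if none of its splits is rejected. Return the tree formed by the splits common to all survivors, or an arbitrary tree if there are none.

Take $N\ge C\Lambda/(f^2m^j)$. By Lemma 9 and (3), with probability at least $1-\delta$ no test with $\mu=0$ fires, and every test of strength at least $cf^2m^j$ fires. Assume this event holds.

By Lemma 10(a), every binary refinement of $T$ survives. For $j\ge1$, any other binary tree has a split, a conflict and a set $S$ as in Lemma 8. Since $n\ge24j-11$, we have $|S|\ge2j$, and Lemma 10(b,c) shows that this split is rejected. For $j=0$, any conflict serves, with $S=\emptyset$.

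The survivors are thus exactly the binary refinements of $T$. Their common splits are those of $T$, since a nearest-neighbor interchange removes any other split from a refinement without disturbing the rest. ∎

## Appendix C. Upper bounds: binary trees

Now let $k=2$ and $T\in\mathcal B$. We first treat $\text{M}2_{\text{pars-inf}}$, where two improvements on Appendix B are needed. One is that a single change can now make the auxiliary taxa informative. The other is that the $2^n$ choices of $S$ can be reduced to polynomially many. For both arguments, root $T$ at a new vertex on some edge.

**Lemma 11.** *If $|S|\ge\max(4,n/12)$, the pattern on $S$ is parsimony-informative with probability at least $cm$.*

*Proof.* Choose a lowest vertex with at least four members of $S$ below it. It has at most six, since each of its two children has at most three. Record four of them, delete them all from $S$, and repeat while at least four remain.

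Later quartets use no edge below a previously chosen vertex. We therefore obtain at least $(|S|-3)/6\ge|S|/24$ quartets spanning edge-disjoint subtrees.

Since $T$ is binary, each quartet can be divided into two pairs whose paths share an edge. By (4), both pairs differ with probability at least $cf$, in which case the pattern on $S$ is informative. These events are independent, so at least one occurs with probability at least $1-(1-cf)^{|S|/24}\ge cm$. ∎

To reduce the choices of $S$, we screen bipartitions using tests on eight taxa. A *local test* is a two-state test $(R,E)$ with
$$E=\{\Delta_{ii'}=\Delta_{ll'}=1\},$$
where $i,i',l,l'$ are distinct taxa outside $R$. This event lies in $\mathcal K$. The test *applies* to $A|B$ if $a,a'\in A$ and $b,b'\in B$, and each of the pairs $\{i,i'\}$ and $\{l,l'\}$ lies within one side.

If $A|B$ has no conflict, conditioning on $E$ leaves the changes in $T[A]$ independent of those in $T[B]$. Every local test applying to it therefore has $\mu=0$.

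**Lemma 12.** *Suppose $n\ge37$. There is a family $\mathcal F$ of at most $n^{10}$ sets of taxa, depending only on $T$, such that whenever $A\notin\mathcal F$, some local test of strength at least $cf^2$ applies to the bipartition $A|B$.*

*Proof.* Let $\mathcal F$ consist of those $A$ for which $A|B$ does not have three conflicts spanning pairwise edge-disjoint subtrees.

Suppose $A\notin\mathcal F$, and let $R_1,R_2,R_3$ be three such conflicts. For $R_q=(a,a',b,b')$, let $\zeta_q$ be the larger of $P(\Delta_{aa'}=1)$ and $P(\Delta_{bb'}=1)$. Number the conflicts so that $\zeta_1$ is smallest.

We test $R_1$, choosing $E$ in one of two ways. If $\zeta_1^2\le f$, use the two pairs of $R_2$, so that $P(E)\ge cf$ by (4). Otherwise use the pairs attaining $\zeta_2$ and $\zeta_3$, so that $P(E)=\zeta_2\zeta_3\ge\zeta_1^2$. In both cases $E$ is independent of the changes in $T[R_1]$, and
$$P(E)\ge c\max(f,\zeta_1^2).$$

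By (4), $\mu\ge cf$. For $Z$ to be nonzero, each pair of $R_1$ must differ in one of the two characters. Thus
$$\nu\le2P(\Delta_{aa'}=\Delta_{bb'}=1)+2P(\Delta_{aa'}=1)P(\Delta_{bb'}=1)\le\mu+4\zeta_1^2.$$
As $\mu^2/(\mu+4\zeta_1^2)$ increases with $\mu$, we obtain $\mu^2/\nu\ge cf^2/\max(f,\zeta_1^2)$. The strength is therefore at least $cf^2$.

To count $\mathcal F$, fix $A\in\mathcal F$, and call a set of taxa *pure* if it contains no conflict for $A|B$. While the remaining taxa are not pure, choose a lowest vertex whose remaining descendants are not pure. Record a conflict among those descendants, and delete them.

The recorded conflicts span edge-disjoint subtrees, so there are at most two steps. Each deleted set is the union of two pure sets, one below each child. The taxa are thus partitioned into at most five pure sets. This partition is determined by the chosen vertices, which allows at most $(2n)^2$ possibilities.

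If $X$ is pure, $T[A\cap X]$ and $T[B\cap X]$ share no edge. As $T$ is binary, they share no vertex either. Hence $A\cap X$ is empty, is all of $X$, or is the part of $X$ on one side of an edge. This allows at most $4n$ possibilities, so
$$|\mathcal F|\le(2n)^2(4n)^5\le n^{10}.\qquad∎$$

*Proof of Theorem 5(a).* Put $\Lambda=\log(6n^{34}/\delta)$. First run all local tests, and let $\mathcal S$ be the family of sides of the bipartitions they do not reject. Then run the tests $(R,E_S)$ for which $S$ is an intersection of at most three members of $\mathcal S$. Return a binary tree with no split rejected at either stage, if there is one.

For the analysis, consider the list of all local tests, together with all tests $(R,E_S)$ in which $S$ is an intersection of at most three members of $\mathcal F$. This list does not depend on the data, and has at most $n^8+n^{34}$ members. Take $N\ge C\Lambda/(f^2m)$. With probability at least $1-\delta$, no listed test with $\mu=0$ fires, and every listed test of strength at least $cf^2m$ fires.

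On this event, Lemma 12 gives $\mathcal S\subseteq\mathcal F$, so only listed tests are run. No split of $T$ is rejected.

Suppose a binary tree $\widehat T\ne T$ passes the first stage. The sides of all splits of $T$ and $\widehat T$ then belong to $\mathcal S$. The set $S$ supplied by Lemma 8 is an intersection of at most three of them, and $|S|\ge4$ because $n\ge37$. The corresponding test is therefore run. By Lemmas 10(b) and 11, its strength is at least $cf^2m$, so it rejects a split of $\widehat T$. Hence $T$ is returned. ∎

*Proof of Theorem 5(b).* A binary tree is determined by its induced quartet trees (Semple and Steel, 2003), so it suffices to recover these. Put $p=P(\mathcal K)$. For a pairing $aa'|bb'$ of a quartet, let
$$p_1=P(\Delta_{aa'}=1),\qquad p_2=P(\Delta_{bb'}=1),\qquad p_{12}=P(\Delta_{aa'}=\Delta_{bb'}=1).$$
All three events lie in $\mathcal K$. Their observed counts $Y_1,Y_2,Y_{12}$ are binomial, with means $Np_1/p$, $Np_2/p$ and $Np_{12}/p$. By (4), $p_{12}\ge p_1p_2\ge cf^2$.

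Let $\Lambda=\log(6n^4/\delta)$ and $N\ge C\Lambda/f^2$, with $C$ large. By Chernoff's inequality, with probability at least $1-\delta$ every such count satisfies $|Y-\mathbb EY|\le\sqrt{3\Lambda\,\mathbb EY}$. Every mean is a large multiple of $\Lambda$, so this implies
$$Y\ge\tfrac12\mathbb EY,\qquad|\log(Y/\mathbb EY)|\le2\sqrt{\Lambda/Y}.$$

For each quartet, choose the pairing that minimizes
$$W=\log\frac{NY_{12}}{Y_1Y_2}-6\sqrt{\Lambda/Y_{12}},$$
choosing arbitrarily if a count is zero. Since $Y_{12}\le Y_1,Y_2$, on the event above we have
$$\log\frac{p_{12}}{p_1p_2}-12\sqrt{\frac{2\Lambda}{Np_{12}}}\;\le\;W-\log p\;\le\;\log\frac{p_{12}}{p_1p_2}.$$
For the true pairing $p_{12}=p_1p_2$, so $W\le\log p$. For a false pairing, (4) gives
$$\log\frac{p_{12}}{p_1p_2}\ge\frac{p_{12}-p_1p_2}{p_{12}}\ge\frac{cf}{\sqrt{p_{12}}},$$
so $W>\log p$ when $C$ is large. Every quartet is therefore recovered. ∎

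## References

Allman, E.S., Holder, M.T., Rhodes, J.A., 2010. Estimating trees from filtered data: identifiability of models for morphological phylogenetics. *J. Theor. Biol.* 263, 108–119. arXiv:0905.4542.

Atteson, K., 1999. The performance of neighbor-joining methods of phylogenetic reconstruction. *Algorithmica* 25, 251–278.

Casanellas, M., Steel, M., 2017. Phylogenetic mixtures and linear invariants for equal input models. *J. Math. Biol.* 74, 1107–1138. arXiv:1602.04671.

Cavender, J.A., Felsenstein, J., 1987. Invariants of phylogenies in a simple case with discrete states. *J. Classification* 4, 57–71.

Erdős, P.L., Steel, M.A., Székely, L.A., Warnow, T.J., 1999. A few logs suffice to build (almost) all trees (I). *Random Structures Algorithms* 14, 153–184.

Fischer, M., Steel, M., 2009. Sequence length bounds for resolving a deep phylogenetic divergence. *J. Theor. Biol.* 256, 247–252. arXiv:0806.2500.

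Lake, J.A., 1987. A rate-independent technique for analysis of nucleic acid sequences: evolutionary parsimony. *Mol. Biol. Evol.* 4, 167–191.

Lewis, P.O., 2001. A likelihood approach to estimating phylogeny from discrete morphological character data. *Syst. Biol.* 50, 913–925.

Martyn, I., Steel, M., 2012. The impact and interplay of long and short branches on phylogenetic information content. *J. Theor. Biol.* 314, 157–163. arXiv:1206.3031.

Nylander, J.A.A., Ronquist, F., Huelsenbeck, J.P., Nieves-Aldrey, J.L., 2004. Bayesian phylogenetic analysis of combined data. *Syst. Biol.* 53, 47–67.

Semple, C., Steel, M., 2003. *Phylogenetics*. Oxford University Press.

Steel, M.A., Hendy, M.D., Penny, D., 1993. Parsimony can be consistent! *Syst. Biol.* 42, 581–587.

Steel, M.A., Székely, L.A., 2002. Inverting random functions II: explicit bounds for discrete maximum likelihood estimation, with applications. *SIAM J. Discrete Math.* 15, 562–575.

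Tsybakov, A.B., 2009. *Introduction to Nonparametric Estimation*. Springer.
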